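\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\elim}{\mathit{elim}}
\newcommand{\cp}{\mathit{cp}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\GEQRT}{\ensuremath{\mathit{GEQRT}}\xspace}
\newcommand{\UNMQR}{\ensuremath{\mathit{UNMQR}}\xspace}
\newcommand{\TTQRT}{\ensuremath{\mathit{TTQRT}}\xspace}
\newcommand{\TTMQR}{\ensuremath{\mathit{TTMQR}}\xspace}
\newcommand{\SK}{\textsc{Sameh-Kuck}\xspace}
\newcommand{\MC}{\textsc{Fibonacci}\xspace}
\newcommand{\Greedy}{\textsc{Greedy}\xspace}
\newcommand{\FT}{\textsc{FlatTree}\xspace}

\title{Critical paths of tiled QR factorization algorithms:\\
a short proof and two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a corrected form of the main
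theorem of Bouwmeester, Jacquelin, Langou and Robert on the QR factorization of
a matrix of $p \times q$ tiles, $p \geq q$, with triangle-on-triangle kernels
and unbounded resources. The exact critical path of \FT, the upper bound for
\MC, and the asymptotic optimality of \MC (for $p = o(q^2)$) and of \Greedy
(for $\log_2 p = o(q)$) are proved as originally stated. The two remaining
inequalities of the original theorem are false, and we repair both. The lower
bound $22q-30$ holds when $p \geq q+\sqrt{2q}-2$, and holds for all $p \geq q$
after subtracting $6\sqrt{2q}$. The bound $22q+6\lceil \log_2 p\rceil$ for
\Greedy holds after adding $12\sqrt{q\log_2 p}$, or after replacing $22q$ by
the optimal critical path length. The proof rests on one timing identity and
one averaging recurrence, and needs no computer verification.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Let $A$ be a matrix partitioned into $p \times q$ square tiles, with
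$p \geq q$. A tiled algorithm computes the factorization $A=QR$ by zeroing out
the tiles under the diagonal, each with a unitary transformation that acts on
two tile rows. Transformations on disjoint pairs of rows may run at the same
time, so the choice of the pairs governs the length of the critical path.

The scalar version of this problem concerns Givens rotations, each of which
counts for one step. This is called the \emph{coarse-grain} model. Orderings
for it were proposed by Sameh and Kuck~\cite{SK} and by Modi and
Clarke~\cite{MC}. Cosnard, Muller and Robert~\cite{CMR,CR} proved that the
\Greedy ordering is optimal, and that it takes $2q+o(q)$ steps when $p=o(q^2)$.
Tiled algorithms for multicore machines are described by Buttari et
al.~\cite{BLKD}, and general reduction trees by Demmel et al.~\cite{CAQR}. With
tiles, an elimination splits into kernels of unequal costs, and successive
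eliminations overlap.

Bouwmeester, Jacquelin, Langou and Robert~\cite{BJLR} carried the coarse-grain
orderings over to tiles. Their main result~\cite[Theorem~1]{BJLR} makes five
assertions on critical path lengths: (1) an exact formula for \FT; (2) the
upper bounds $22q+6\lceil\sqrt{2p}\,\rceil$ for \MC and
$22q+6\lceil\log_2 p\rceil$ for \Greedy; (3) the lower bound $22q-30$ for every
algorithm; (4) the asymptotic optimality of \MC when $p=o(q^2)$; and (5) that
of \Greedy when $\log_2 p=o(q)$. The argument for (2) introduces slowed down
schedules. The argument for (3) normalizes the elimination list, restricts it
to a banded matrix, and ends with an exhaustive search. In both, a case
analysis is left to a program.

Two of these inequalities cannot be proved, because they are false. This can
already be read from the simulations in~\cite[Table~4(b)]{BJLR}. There \Greedy
takes $310$ time units for $p=q=16$, although $22q-30=322$, and it takes $396$
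time units for $p=128$ and $q=16$, although $22q+6\lceil\log_2p\rceil=394$.
Proposition~\ref{prop.false} refutes both inequalities without simulation.
Since (4) and (5) are deduced from them, these assertions need a new proof too.
We prove (1), (4), (5) and the \MC bound exactly as stated, together with
corrected forms of the two false inequalities that cover all $p\geq q$.

The closest later work is the thesis of Bouwmeester~\cite[Chapter~3]{thesis},
which converts coarse-grain steps into tiled time-steps and exhibits an optimal
tiled algorithm. To our recollection, the formula $10k+6c(e)$ in the proof of
Lemma~\ref{lem.transfer} is the conversion used there, and we claim no credit
for it. One can reach asymptotic optimality by combining such a conversion with
the complexity theorems of~\cite{CMR,CR}, but the difficulty then lies in those
theorems. We use none of them. The number of zeros in a column and the number
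of tiles that remain to be zeroed out obey the \emph{same} averaging
recurrence, with opposite inequalities. Comparing the first with a triangular
number and the second with a linear function gives the whole lower bound.
Comparing the second with an exponential gives the upper bound for \Greedy.

The note is organized as follows. Section~\ref{sec.QR} recalls the model
of~\cite{BJLR}. Section~\ref{sec.CP} contains one lemma on coarse-grain
algorithms, one lemma on tiled algorithms, the theorem and the counterexamples.
Section~\ref{sec.conclusion} concludes.

\section{The QR factorization algorithm}
\label{sec.QR}

Rows and columns always mean rows and columns of tiles. The elimination
$\elim(i,i',k)$ zeroes out tile $(i,k)$, where $i>k$, using row $i'\neq i$ as
the pivot. We say that it lies in column $k$ and involves rows $i$ and $i'$.

\subsection{Kernels}

As in~\cite[Theorem~1]{BJLR}, all algorithms use the \emph{TT (Triangle on top
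of triangle)} kernels, listed in Table~\ref{tab.kernels}. The work of panel
$k$, for $1\leq k\leq q$, consists of one \GEQRT for each row $i\geq k$, one
\TTQRT for each elimination of column $k$, and the corresponding updates in
each column $j$ with $k<j\leq q$.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|c|}
\hline
Kernel & Role & Modified tiles & Cost\\ \hline
$\GEQRT(i,k)$   & makes tile $(i,k)$ triangular & $(i,k)$ & 4\\
$\UNMQR(i,k,j)$ & update for $\GEQRT(i,k)$      & $(i,j)$ & 6\\
$\TTQRT(e)$     & zeroes out tile $(i,k)$       & $(i,k)$, $(i',k)$ & 2\\
$\TTMQR(e,j)$   & update for $\TTQRT(e)$        & $(i,j)$, $(i',j)$ & 6\\
\hline
\end{tabular}
\caption{The kernels and their costs in time units; here $e=\elim(i,i',k)$.}
\label{tab.kernels}
\end{table}

\subsection{Elimination lists}

An algorithm is an ordered list with one elimination for each tile under the
diagonal. When $\elim(i,i',k)$ is reached, rows $i$ and $i'$ must both have
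been zeroed out in columns $1,\dots,k-1$, and neither of them in column $k$.
The pivot may lie above or below row $i$.

Let $e$ be an elimination of column $k$ and let $r$ be one of its two rows. We
write $e_r$ for the last elimination before $e$ that involves row $r$. Either
$e_r$ lies in column $k$, or it is the elimination that zeroes out tile
$(r,k-1)$. To make this true for $k=1$, we give each row a fictitious
elimination in column $0$, whose updates end at time $0$. The \emph{depth} of a
fictitious elimination is $0$, and the depth of $e=\elim(i,i',k)$ is
\[
c(e)=1+\max\big(c(e_i),c(e_{i'})\big).
\]
For $0\leq k\leq\min(q,p-1)$, let $C_k$ be the largest depth in column $k$. In
particular $C_0=0$.

\subsection{Execution schemes}

Processors are unlimited, and a kernel starts as soon as two rules allow it.
\begin{itemize}
\item An update waits for the \GEQRT or \TTQRT whose transformation it applies.
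\item The kernels that modify a given tile run one after the other, panel by
panel. Within a panel, the \GEQRT or \UNMQR comes first, and the \TTQRT or
\TTMQR kernels follow in list order.
\end{itemize}
The critical path length $\cp$ of an algorithm is the time at which its last
kernel ends, and $\Opt$ is the least value of $\cp$ over all lists for the
given $p$ and $q$. An algorithm is \emph{asymptotically optimal} if
$\cp/\Opt\to1$ as $q\to\infty$.

\section{Critical paths}
\label{sec.CP}

We first estimate the depths $C_k$, and then convert them into critical path
lengths. For an integer $u$, let $T(u)=u(u+1)/2$ if $u\geq0$, and $T(u)=0$
otherwise. For every integer $u$ we have
\begin{equation}
\label{eq.T}
T(u+1)+T(u-1)\leq 2T(u)+1 .
\end{equation}

\subsection{Coarse-grain algorithms}

A \emph{coarse-grain schedule} zeroes out the tiles under the diagonal in steps
$1,2,\dots$. At each step it selects disjoint pairs of rows, the two rows of a
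pair having equally many zero tiles, and one row of each pair gains a zero.
Reading a schedule step by step gives an elimination list, in which, by
induction, the depth of each elimination is at most its step. Conversely,
performing each elimination $e$ of a list at step $c(e)$ gives a schedule that
finishes column $k$ at step $C_k$.

\paragraph{\SK algorithm}
The list is $\elim(i,k,k)$ for $k=1,2,\dots$ and, for each $k$, for
$i=k+1,\dots,p$. Its tiled version is called \FT. The depth of $\elim(i,k,k)$
is $i+k-2$. This is clear for $k=1$. For $k>1$ it follows by induction, since
the previous elimination in row $i$ has depth $i+k-3$, and the previous one in
row $k$ has depth $i+k-3$ or $i+k-4$. Hence
\begin{equation}
\label{eq.flat}
C_k=p+k-2\qquad(k\geq1).
\end{equation}

\paragraph{\MC algorithm}
Let $x\geq 0$ be the least integer with $T(x)\geq p-1$, so that
$x\leq\lceil\sqrt{2p}\,\rceil$. In column $k$, group $y\geq1$ consists of the
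rows $i\leq p$ with $T(y-1)<i-k\leq T(y)$. It is zeroed out at step
$x-y+2k-1$, using as pivots, in order, the same number of rows just above it.
This is a schedule. Indeed, the pivots are zeroed out in column $k$ later or
never. Moreover, every row $i$ involved has $i-k\geq T(y-1)+1-y=T(y-2)$. So,
if $k>1$, its group in column $k-1$ has index at least $y-1$, and is zeroed out
by step $x-y+2k-2$. As group $1$ comes last,
\begin{equation}
\label{eq.fib}
C_k\leq 2k+x-2\qquad(k\geq1).
\end{equation}

\paragraph{\Greedy algorithm}
At each step and for each $k\leq q$, if $n$ rows have exactly $k-1$ zeros
(these rows are consecutive), then the lowest $\lfloor n/2\rfloor$ of them are
zeroed out in column $k$. The pivots are chosen as for \MC.

\medskip
Now consider any schedule. Let $z_k(t)$ be the number of zeros in column $k$
after step $t$, with $z_0(t)=p$, and let $d_k(t)=p-k-z_k(t)$ be the number of
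tiles of that column that remain to be zeroed out. Thus $d_0(t)=0$, and
$z_k(0)=0$ for $k\geq1$. After step $t$ there are $z_{k-1}(t)-z_k(t)$ rows with
exactly $k-1$ zeros, and at most half of them gain a zero at the next step.
Therefore, for $k \geq 1$,
\begin{align}
z_k(t+1)&\leq\left\lfloor\frac{z_{k-1}(t)+z_k(t)}{2}\right\rfloor,
\label{eq.z}\\
d_k(t+1)&\geq\left\lfloor\frac{d_{k-1}(t)+d_k(t)}{2}\right\rfloor.
\label{eq.d}
\end{align}
The second inequality is the first one rewritten, by means of the identity
$-\lfloor(1-u)/2\rfloor=\lfloor u/2\rfloor$ for integers $u$. Both are
equalities for \Greedy.

Part (a) of the next lemma contains the optimality theorem of~\cite{CMR,CR},
where recurrences for \Greedy are also given. Part (b) uses Chernoff's
exponential method~\cite{Chernoff}; as we recall, the comparison of \Greedy
with binomial sums goes back to~\cite{MC}. Part (c) is an explicit form of the
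lower bound $2q-o(q)$ of~\cite{CMR,CR}.

\begin{lemma}
\label{lem.coarse}
Let $1\leq k\leq\min(q,p-1)$ and $\ell=\log_2p$.
\begin{enumerate}
\item[(a)] \Greedy minimizes $C_k$ over all lists, and it satisfies
$C_k\leq C_{k-1}+\lceil\ell\rceil$.
\item[(b)] \Greedy satisfies $C_k\leq\lceil 2k+\ell+2\sqrt{k\ell}\,\rceil$.
\item[(c)] If $a\geq0$ is an integer with $T(p-k+a)\geq p$, then every list
satisfies $C_k\geq2k-a$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Proof of (a).}
The right-hand side of~\eqref{eq.d} is nondecreasing in both arguments. By
induction on $t$, \Greedy minimizes every $d_k(t)$ over all schedules. So it
finishes column $k$ at a step that is at most the $C_k$ of any list, and hence
equal to its own $C_k$. From step $C_{k-1}$ on we have $d_{k-1}=0$, so each
further step at least halves $d_k$, which is less than $p$.

\textbf{Proof of (b).}
Fix $0<s\leq1$. The Cauchy--Schwarz inequality, applied to the series
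$2^s-1=\sum_{n\geq1}(s\ln2)^n/n!$, gives $(2^s-1)(2^{1/s}-1)\geq(2-1)^2$, that
is, $2^{-s}+2^{-1/s}\leq1$. Hence $g_j(t)=p\,2^{-t+s(t-j)+j/s}$ satisfies
\[
\frac{g_{j-1}(t)+g_j(t)}{2}=\big(2^{-1/s}+2^{-s}\big)\,g_j(t+1)\leq g_j(t+1).
\]
We have $d_j(t)<g_j(t)$ when $j=0$ or $t=0$. Since~\eqref{eq.d} is an equality
for \Greedy, the same holds for all $j$ and $t$. Now let $t$ be an integer with
$t\geq k+(\sqrt k+\sqrt\ell)^2=2k+\ell+2\sqrt{k\ell}$, and choose
$s=\sqrt{k/(t-k)}$. Then
\[
d_k(t)<p\,2^{-(\sqrt{t-k}-\sqrt k)^2}\leq1,
\]
so column $k$ is finished by step $t$.

\textbf{Proof of (c).}
Perform each elimination at its depth, and let $b=p-k+a$. First, for
$0\leq j\leq k$ and $t\geq0$,
\[
z_j(t)\leq T(b+t-2j).
\]
This holds for $t=0$ and $j\geq1$, it holds for $j=0$ because $T(b)\geq p$, and
it passes from $t$ to $t+1$ by~\eqref{eq.z} and~\eqref{eq.T}. In particular,
column $j\geq1$ still has no zero after step $t_j=\max(0,2j-b)$.

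Second, for $0\leq j\leq k$ and $t\geq t_j$,
\[
d_j(t)\geq 2j-t-a.
\]
This holds for $j=0$ because $a\geq0$. It holds for $j\geq1$ and $t=t_j$
because $d_j(t_j)=p-j\geq b-a\geq2j-t_j-a$. It passes from $t$ to $t+1$
by~\eqref{eq.d}, since $t_{j-1}\leq t_j$ and the average of $2(j-1)-t-a$ and
$2j-t-a$ is the integer $2j-(t+1)-a$.

Finally $C_k>t_k$, so $0=d_k(C_k)\geq2k-C_k-a$.
\end{proof}

\subsection{Tiled algorithms}

The tiled algorithms \FT, \MC and \Greedy execute the three lists above under
the rules of Section~\ref{sec.QR}. The next lemma applies to every list (see
also~\cite[Chapter~3]{thesis}), and is the only place where we have to follow
overlapping kernels.

\begin{lemma}
\label{lem.transfer}
For every elimination list,
\begin{align*}
\cp&=10(q-1)+6C_{q-1}+4 &&\text{if } p=q,\\
10(q-1)+6C_{q-1}+6\leq\cp&\leq10(q-1)+6C_q &&\text{if } p>q.
\end{align*}
\end{lemma}

\begin{proof}
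We show by induction along the list that, for an elimination $e$ of column $k$,
\begin{itemize}
\item $\TTQRT(e)$ ends no later than $10k+6c(e)-10$;
\item every update $\TTMQR(e,j)$ ends exactly at $10k+6c(e)$.
\end{itemize}
The fictitious eliminations satisfy the second claim. Let $r$ be a row of $e$,
and let $\tau_r=10k+6c(e_r)$. Then tile $(r,k)$ is ready for $e$ by time
$\tau_r-6$, and each tile $(r,j)$ with $j>k$ becomes ready exactly at time
$\tau_r$. If $e_r$ lies in column $k$, this follows from the induction
hypothesis. If $e_r$ lies in column $k-1$, then its updates end at $\tau_r-10$,
so $\GEQRT(r,k)$ ends at $\tau_r-6$ and each $\UNMQR(r,k,j)$ ends at $\tau_r$.
The larger of the two values $\tau_r$ is $\tau=10k+6c(e)-6$. Thus $\TTQRT(e)$
ends by time $\tau-4$, and its updates start exactly at time $\tau$. This
proves both claims.

If $k<p$, every row $i\geq k$ is involved in an elimination of column $k$: the
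rows $i>k$ are zeroed out, and row $k$ is the pivot of the last elimination. It
follows that $C_{k-1}<C_k$, and that each kernel of a panel $k<q$ is a \TTMQR
of that panel or precedes one. So the first $q-1$ panels are complete at time
$\theta=10(q-1)+6C_{q-1}$. Each $\GEQRT(i,q)$ starts when the elimination of
tile $(i,q-1)$ has been applied to column $q$, so the last of them ends at
$\theta+4$. If $p=q$, nothing remains to be done. If $p>q$, this \GEQRT is
followed by a \TTQRT, so $\cp\geq\theta+6$. The last kernel to end is then a
\TTQRT of column $q$, and the first claim gives the upper bound.
\end{proof}

We can now prove the theorem, whose items are numbered as in~\cite{BJLR}. Only
the bound for \Greedy in (2) and the term $6\delta$ in (3) differ from the
original.

\begin{theorem}
\label{th.main}
Consider a matrix of $p\times q$ tiles, with $p\geq q\geq1$, factored with TT
kernels on unbounded resources.
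\begin{enumerate}
\item For \FT,
\[
\cp=\begin{cases}
2p+2&\text{if } p\geq q=1,\\
6p+16q-22&\text{if } p>q>1,\\
22p-24&\text{if } p=q>1.
\end{cases}
\]
\item For \MC, $\cp\leq22q+6\lceil\sqrt{2p}\,\rceil$. For \Greedy,
\[
\cp\leq22q+6\log_2p+12\sqrt{q\log_2p}
\qquad\text{and}\qquad
\cp\leq\Opt+6\lceil\log_2p\rceil.
\]
\item $\Opt\geq22q-30-6\delta$, where
$\delta=\max\big(0,\lceil\sqrt{2q}\,\rceil-2-(p-q)\big)$. In particular,
$\Opt\geq22q-30$ if $p\geq q+\sqrt{2q}-2$, and $\Opt\geq22q-30-6\sqrt{2q}$ in
all cases.
\item If $p=q^2f(q)$ with $\lim_{+\infty}f=0$, then \MC is asymptotically
optimal.
\item If $\log_2p=qf(q)$ with $\lim_{+\infty}f=0$, then \Greedy is
asymptotically optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (1).}
If $q=1$, the \GEQRT kernels run in parallel and the $p-1$ \TTQRT kernels run
in sequence, for a total of $4+2(p-1)$. If $q>1$, substitute~\eqref{eq.flat}
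into Lemma~\ref{lem.transfer}. For $p>q$ both bounds equal $6p+16q-22$. For
$p=q$ we get $10(p-1)+6(2p-3)+4=22p-24$.

\textbf{Proof of (2).}
Let $k=\min(q,p-1)$. In both cases of Lemma~\ref{lem.transfer}, a bound
$C_k\leq2k+h$ gives $\cp\leq22q+6h-10$. For \MC we take
$h=\lceil\sqrt{2p}\,\rceil$, by~\eqref{eq.fib}. For \Greedy we take
$h=\log_2p+2\sqrt{q\log_2p}+1$, by Lemma~\ref{lem.coarse}(b). (If $k=0$, any
$h\geq0$ will do.) For the last inequality, recall from
Lemma~\ref{lem.coarse}(a) that \Greedy minimizes $C_{q-1}$. By
Lemma~\ref{lem.transfer} it is therefore optimal when $p=q$, and when $p>q$ it
satisfies
\[
\cp\leq10(q-1)+6C_{q-1}+6\lceil\log_2p\rceil\leq\Opt+6\lceil\log_2p\rceil.
\]

\textbf{Proof of (3).}
The bound is negative for $q=1$. For $q\geq2$, let $k=q-1$, $a=\delta+2$ and
$b=p-k+a$. Then $b\geq p-q$ and $b-1\geq\sqrt{2q}$, so
$T(b)=b+T(b-1)\geq(p-q)+q=p$. By Lemmas~\ref{lem.coarse}(c)
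and~\ref{lem.transfer}, every list has
\[
\cp\geq10k+6(2k-a)+4=22q-30-6\delta.
\]

\textbf{Proof of (4) and (5).}
By (3), $\Opt\geq22q-o(q)$, uniformly in $p$. By (2), $\cp\leq22q+o(q)$ for \MC
when $p=o(q^2)$, and for \Greedy when $\log_2p=o(q)$.
\end{proof}

It remains to show that the two original inequalities had to be changed. The
following result is not used in the proof of Theorem~\ref{th.main}.

\begin{proposition}
\label{prop.false}
With TT kernels and unbounded resources:
\begin{enumerate}
\item For $p=q=8$, \Greedy has $\cp=140$, which is less than $22q-30=146$.
\item For $p=4q$ and $q\geq2$, we have $\Opt\geq22q-28+3\sqrt{2q-2}$. Hence,
for $p=4q$ and $q$ large, no algorithm satisfies
$\cp\leq22q+6\lceil\log_2p\rceil$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Proof of (1).}
Table~\ref{tab.eight} iterates~\eqref{eq.d} with equality. It shows that
$C_7=11$, and Lemma~\ref{lem.transfer} gives $\cp=70+66+4$.

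\textbf{Proof of (2).}
Take any list, and perform each elimination at its depth. Let $X_t$ be the
number of heads in $t$ tosses of a fair coin. By~\eqref{eq.z}, Pascal's rule
and induction on $t$, we have $z_j(t)\leq p\Pr(X_t\geq j)$. Take $k=q-1$ and
$t=C_k$. Then $\Pr(X_t\geq k)\geq(p-k)/p\geq3/4$, and
$\Pr(X_t>t/2)\leq1/2$ by symmetry, so $\Pr(k\leq X_t\leq t/2)\geq1/4$. In
particular $t\geq2k$. Each value of $X_t$ has probability at most
$2^{-t}\binom{t}{\lfloor t/2\rfloor}\leq1/\sqrt t$, whence
$t/2-k+1\geq\sqrt t/4\geq\sqrt{2k}/4$. Lemma~\ref{lem.transfer} now gives
$\cp\geq10k+6t+6\geq22k-6+3\sqrt{2k}$.
\end{proof}

\begin{table}[htbp]
\centering
\begin{tabular}{|c|cccccccccccc|}
\hline
$t$   & 0&1&2&3&4&5&6&7&8&9&10&11\\ \hline
$d_1$ & 7&3&1&0&0&0&0&0&0&0&0&0\\
$d_2$ & 6&6&4&2&1&0&0&0&0&0&0&0\\
$d_3$ & 5&5&5&4&3&2&1&0&0&0&0&0\\
$d_4$ & 4&4&4&4&4&3&2&1&0&0&0&0\\
$d_5$ & 3&3&3&3&3&3&3&2&1&0&0&0\\
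$d_6$ & 2&2&2&2&2&2&2&2&2&1&0&0\\
$d_7$ & 1&1&1&1&1&1&1&1&1&1&1&0\\ \hline
\end{tabular}
\caption{Tiles that remain to be zeroed out by \Greedy, for $p=q=8$.}
\label{tab.eight}
\end{table}

\noindent
\textbf{Remarks:}
\begin{enumerate}
\item For $p=q=16$, the same recurrence gives $C_{15}=26$, hence
$\cp=150+156+4=310$. This is the simulated value
in~\cite[Table~4(b)]{BJLR}.

\item The lower bound of~\cite{BJLR} relies on the claim that a matrix with
three nonzero subdiagonals requires $22$ time units per column. However, such a
matrix can be reduced by performing $\elim(k+j,k+j-1,k)$ at step $k+3-j$, for
$j=3,2,1$ and $k+j\leq p$. This takes one coarse-grain step per column, and the
induction of Lemma~\ref{lem.transfer}, used as an upper bound, gives
$\cp\leq16q+O(1)$. So that matrix cannot yield the constant $22$.
\end{enumerate}

\section{Conclusion}
\label{sec.conclusion}

The constant $22$ in Theorem~\ref{th.main} is $10+2\times6$. Each column costs
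$10$ time units for a \GEQRT and its update, and each coarse-grain step costs
$6$ for a \TTMQR. When $\log_2p=o(q)$, the averaging recurrence shows that two
steps per column are asymptotically necessary and sufficient. This proves the
asymptotic optimality statements of~\cite{BJLR} over their full ranges, even
though two of the inequalities from which they were first derived are false.

We have not determined the second-order term of $\Opt$ for square matrices. By
Lemmas~\ref{lem.coarse}(a) and~\ref{lem.transfer}, this amounts to finding the
first step at which the solution of~\eqref{eq.d}, taken with equality, vanishes
in every column.

\end{document}
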